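# The Sharp Two-Set Inequality under Maurer's One-Sided Sensitivity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z$ be a function of independent variables such that $\sum_k (Z-\inf_k Z)^2\le 1$ everywhere. We prove that $\Pr\{Z\le s\}\Pr\{Z\ge s+t\}\le 2^{-t^2/4}$ for all real $s$ and $t>0$, and give an example showing that the base $2$ cannot be increased. This condition by itself therefore implies Talagrand's convex distance inequality with the constant $4/\ln 2$ in place of $4$, and with no smaller constant.

## 1 Introduction

For a subset $A$ of a product probability space, Talagrand's convex distance $d_T$ satisfies

$$\Pr(A)\Pr\{d_T(\cdot,A)\ge t\}\le \exp(-t^2/C) \tag{1}$$

with $C=4$. This was proved by induction in [13], and later by transportation methods (see [7]).

Several authors have tried to reach (1) by the *entropy method*. Boucheron, Lugosi and Massart [3] obtained a version with $C=8$ for sets of probability at least $1/2$. Maurer [9] obtained $C=5$ for sets of probability at least $e^{-3/4}$. His argument uses only two properties of $Z=d_T(\cdot,A)$: it vanishes on $A$, and its sensitivity function $\Delta_+=\sum_k(Z-\inf_k Z)^2$ is bounded by one. Using in addition a bound on the increments of $d_T^2$, the authors of [3] later proved (1) for all sets with $C=10$ [4].

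One may ask whether the distance between these results and Talagrand's is due to the proofs or to the hypothesis $\Delta_+\le1$. We show that the best constant which this hypothesis yields for all sets is

$$C=4/\ln 2=5.77\ldots$$

In other words, Talagrand's inequality holds with $e$ replaced by $2$. An example shows that neither $C=4$ nor an extension of $C=5$ to all sets follows from the hypothesis, and this example is extremal up to a factor polynomial in $t$.

The matching upper bound is the harder part. The arguments just cited treat the two tails separately, and we will see that multiplying even the best possible Gaussian bounds for the two tails gives only $C=6$. We instead take two independent samples, condition on the unordered pair of values in each coordinate, and apply the Herbst argument to both samples at once, at two temperatures of opposite sign.

Some ingredients are borrowed. Exchanging coordinates between two samples is the classical symmetrisation device. The passage from a function to its square, which is self-bounding, comes from [4]. We also use a sup-convolution; such operations were combined with logarithmic Sobolev inequalities in [1] and [8].

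Section 2 states the theorems and gives the argument with two temperatures. Section 3 contains examples and consequences. The remaining proofs are in the appendix.

## 2 Main Results

We keep the notation of [9]. Let $\Omega=\prod_{k=1}^n\Omega_k$ carry a product probability measure $\mu=\otimes_k\mu_k$, and let $Z$ be a bounded measurable function on $\Omega$. The point $\mathbf x_{y,k}$ is obtained from $\mathbf x$ by substituting $y$ for $x_k$. Set

$$(\inf{}_k Z)(\mathbf x)=\inf_{y\in\Omega_k}Z(\mathbf x_{y,k}),\qquad D_kZ=Z-\inf{}_k Z,\qquad \Delta_{+,Z}=\sum_{k=1}^n (D_kZ)^2 .$$

We write $\Delta_+$ when the function is clear. Inequalities between functions are meant at every point. The Hamming distance is denoted by $d$.

**Theorem 1** *Suppose that $\Delta_+\le 1$. Then for real $s$ and $t>0$*

$$\Pr\{Z\le s\}\,\Pr\{Z\ge s+t\}\le 2^{-t^2/4}. \tag{2}$$

*More generally, for $0<r\le1$,*

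$$\Pr\{Z\le s\}^{r}\,\Pr\{Z\ge s+t\}\le (1+r)^{-t^2/4}. \tag{3}$$

*For each such $r$ the base $1+r$ cannot be increased. This remains so if a constant factor is allowed on the right and $Z$ is required to be a symmetric increasing function of identically distributed bits.*

The case $\Delta_+\le v$ follows by replacing $t^2$ with $t^2/v$. We do not determine the best base for $r>1$.

Under the same hypothesis, Theorem 1 of [9] bounds the probability of an upward deviation $t$ from the mean by $\exp(-t^2/2)$, and that of a downward deviation by $\exp(-t^2/(2+2t/3))$. The second bound has a Bennett form (see also [10]), but neither form gives Gaussian decay in (2) uniformly in $s$.

The worst case in (2) can be located more precisely. Let $S(t)$ be the supremum of the left side of (2) over all product spaces, all $s$ and all $Z$ with $\Delta_+\le1$. For integers $j\ge0$ define

$$h(j)=\sum_{i=1}^j \frac1{\sqrt i},\qquad \kappa=\lim_{j\to\infty}\left(2\sqrt j-h(j)\right)=-\zeta(1/2)=1.460\ldots$$

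**Theorem 2** *For $t\ge1$ and $K=(t+\kappa)^2/4$,*

$$\frac{2^{-K}}{8\sqrt K}\le S(t)\le 3K\,2^{-K}.$$

Both upper bounds come from a result on weakly self-bounding functions, whose hypotheses are those of Theorem 2 in [9].

**Theorem 3** *Suppose that $\Delta_+\le Z$. Then for $0<r\le 1$*

$$\Pr\{Z=0\}^r\,E\left[(1+r)^Z\right]\le 1. \tag{4}$$

*If also $D_kZ\le1$ for all $k$, then for $0\le r<1$*

$$E\left[(1+r)^Z\right]E\left[(1-r)^Z\right]\le1. \tag{5}$$

Binomial variables satisfy these hypotheses, and in the Poisson limit both (4) and (5) become equalities for every $r$. The product form of (5) is reminiscent of Maurey's property $(\tau)$ [11].

The closest earlier result is that of [2]. Under the stronger conditions $D_kZ\le1$ and $\sum_kD_kZ\le Z$ it gives $E[(1\pm r)^Z]\le e^{\pm rE[Z]}$, and (5) follows by multiplication. Under our hypotheses the bound with the plus sign is false (Section 3.3). Inequality (5) says that any excess in the first factor is compensated by the second. The extensions of [2] in [9], [12], [4] and [6] estimate one tail at a time.

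We now give the central step. For positive $f$ write $\mathrm{Ent}(f)=E[f\ln f]-E[f]\ln E[f]$, and let $\mathrm{Ent}_k$ be the same functional applied to the $k$-th variable alone. We use two known facts, both only on finite spaces. The first is the tensorisation inequality (see [5], Chapter 4), and the second is part of Proposition 5 in [9].

**Proposition 4** *For positive $f$ we have $\mathrm{Ent}(f)\le\sum_kE[\mathrm{Ent}_k(f)]$. If $D_kZ\le1$ for all $k$ and $b>0$, then*

$$\mathrm{Ent}\left(e^{-bZ}\right)\le\left(e^b-b-1\right)E\left[e^{-bZ}\Delta_+\right]. \tag{6}$$

On a uniform two-point space, the function with values $e^\theta$ and $1$ has entropy $\Phi(\theta)/2$, where

$$\Phi(\theta)=\theta e^\theta-(1+e^\theta)\ln\frac{1+e^\theta}2 .$$

The following estimate is proved in the appendix.

**Lemma 5** *Let $0<r<1$ and*

$$a=\ln(1+r),\qquad b=-\ln(1-r),\qquad c=\frac1{b^2}\left(\frac{2a}{2+a}e^{a+b}-b\right).$$

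*Then $c>0$, and for $u\ge0$ and $0\le v\le b$*

$$\Phi(u+v)\le \frac{e^{u+v}u^2}{2+a}+cv^2 .$$

We will regard $b$ as a function of $a$, so that $db/da=(1+r)/(1-r)=e^{a+b}$.

**Proposition 6** *Let $W:\{-1,1\}^n\to\mathbb R$ satisfy $\Delta_{+,W}\le W$ and $D_kW\le1$ for all $k$. If $\sigma$ is uniformly distributed and $0\le r<1$, then*

$$E\left[(1+r)^{W(\sigma)}(1-r)^{W(-\sigma)}\right]\le1 .$$

**Proof.** Let $r>0$, take $a,b,c$ from Lemma 5, and set $F(\sigma)=aW(\sigma)-bW(-\sigma)$. Consider an edge $\{\sigma,\sigma'\}$ of the cube in direction $k$, labelled so that $\theta=F(\sigma)-F(\sigma')\ge0$. Then

$$\theta=a\left(W(\sigma)-W(\sigma')\right)+b\left(W(-\sigma')-W(-\sigma)\right)\le a\,(D_kW)(\sigma)+b\,(D_kW)(-\sigma').$$

We can therefore write $\theta=u+v$ with $0\le u\le a(D_kW)(\sigma)$ and $0\le v\le b(D_kW)(-\sigma')\le b$. By Lemma 5

$$e^{F(\sigma')}\Phi(\theta)\le\frac{a^2}{2+a}\,e^{F(\sigma)}(D_kW)(\sigma)^2+cb^2e^{F(\sigma')}(D_kW)(-\sigma')^2 .$$

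By tensorisation, $\mathrm{Ent}(e^F)$ is at most $2^{-n}$ times the sum of the left side over all edges. Each vertex lies on one edge in each direction, so $\Delta_{+,W}\le W$ gives

$$\mathrm{Ent}\left(e^F\right)\le E\left[e^{F(\sigma)}\left(\frac{a^2}{2+a}W(\sigma)+cb^2W(-\sigma)\right)\right]. \tag{7}$$

Let $L(a)=\ln E[e^F]$, and let $w_\pm=E[W(\pm\sigma)e^{F(\sigma)}]/E[e^F]$ be the two Gibbs expectations. Then

$$L'(a)=w_+-e^{a+b}w_-,\qquad \frac{\mathrm{Ent}(e^F)}{E[e^F]}=aw_+-bw_--L(a).$$

By (7) and the definition of $c$,

$$L(a)\ge\left(a-\frac{a^2}{2+a}\right)w_+-(b+cb^2)\,w_-=\frac{2a}{2+a}L'(a).$$

Hence $a^{-1}e^{-a/2}L(a)$ is nonincreasing on $(0,\ln2)$. Its limit at zero is $L'(0)=E[W(\sigma)]-E[W(-\sigma)]=0$, so $L\le0$. ■

Inequality (5) now follows by symmetrisation. To obtain (4) we combine it with (6) and remove the bound on the increments by a sup-convolution. These steps are carried out in the appendix.

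## 3 Examples and Applications

We begin with the lower bounds in Theorems 1 and 2. We then return to the convex distance, and finally compare our results with estimates for a single tail.

### 3.1 The Extremal Example

If $\Delta_+\le1$, then among any $j$ coordinates there is one with $D_kZ(\mathbf y)\le1/\sqrt j$. Changing the coordinates of $\mathbf y$ to those of $\mathbf x$ one at a time, and always choosing the cheapest remaining coordinate, we obtain

$$Z(\mathbf y)-Z(\mathbf x)\le h(d(\mathbf x,\mathbf y)). \tag{8}$$

The sequence $2\sqrt j-h(j)$ increases to $\kappa$, while $2\sqrt{j+1}-h(j)$ decreases to $\kappa$. Thus

$$2\sqrt j\le h(j)+\kappa\le2\sqrt{j+1}. \tag{9}$$

Our example attains (8) at $\mathbf x=0$. Let $\Omega=\{0,1\}^n$, let $N$ be the number of ones, and put

$$Z=h(N).$$

At a point with $N=j\ge1$, exactly $j$ coordinates can lower $Z$, each by $1/\sqrt j$. Hence $\Delta_+\le1$.

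Fix $r\in(0,1]$ and an integer $j\ge1$. Let each bit equal one with probability $m/n$, where $m=j/(1+r)$. As $n\to\infty$, the law of $N$ tends to the Poisson law with mean $m$. Using $j!\le e\sqrt j\,(j/e)^j$ we get

$$\lim_{n\to\infty}\Pr\{Z\le0\}^r\Pr\{Z\ge h(j)\}\ \ge\ e^{-(1+r)m}\frac{m^j}{j!}\ \ge\ \frac{(1+r)^{-j}}{e\sqrt j}. \tag{10}$$

Since $h(j)^2/(4j)\to1$, this proves the optimality statement in Theorem 1.

For the lower bound in Theorem 2 take $r=1$ and $j=\lceil K\rceil$. Then $h(j)\ge t$ by (9), and $j\le K+1\le2K$. So (10) gives $S(t)\ge 2^{-K}/(2e\sqrt{2K})\ge2^{-K}/(8\sqrt K)$.

### 3.2 The Convex Distance Inequality

To avoid questions of measurability, let $\Omega$ be finite in this subsection. For nonempty $A\subseteq\Omega$ the convex distance is

$$d_T(\mathbf x,A)=\sup_{\alpha\in\mathbb R^n_+,\ \|\alpha\|=1}\ \min_{\mathbf y\in A}\ d_\alpha(\mathbf x,\mathbf y),\qquad d_\alpha(\mathbf x,\mathbf y)=\sum_{k:x_k\ne y_k}\alpha_k .$$

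Lemma 7 of [9], which is implicit in [3], states that $d_T(\cdot,A)$ satisfies $\Delta_+\le1$. Consider the largest function which has this property and vanishes on $A$.

**Definition 7** *Set $d_+(\mathbf x,A)=\max\{Z(\mathbf x): Z=0\text{ on }A,\ \Delta_{+,Z}\le1\}$.*

The maximum exists by (8) and compactness. If $Z$ attains it at $\mathbf x$, then $d_+\ge Z$ with equality at $\mathbf x$, so that $D_kd_+(\mathbf x)\le D_kZ(\mathbf x)$. Thus $d_+(\cdot,A)$ itself satisfies $\Delta_+\le1$.

**Corollary 8** *We have $d_T\le d_+$, and for all nonempty $A$ and $t>0$*

$$\Pr(A)\Pr\{d_+(\cdot,A)\ge t\}\le2^{-t^2/4}.$$

*The base $2$ is optimal for $d_+$.*

**Proof.** The inequality is (2). Optimality follows from (10), because $d_+(\cdot,\{0\})\ge h(N)$ on $\{0,1\}^n$. ■

The entropy method therefore gives (1) for all sets with $C=4/\ln2$, compared with $C=10$ in [4]. On the other hand, an argument which uses only the two properties in Definition 7 applies equally to $d_+$, and so cannot do better. In particular, some restriction on $\Pr(A)$ is unavoidable in the derivation of $C=5$ in [9].

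Corollary 8 is not contained in Talagrand's inequality, because $d_+$ can be much larger than $d_T$.

**Proposition 9** *Always $d_+\le2n^{1/4}\sqrt{d_T}$. For every integer $j\ge1$ and $n=4j^2$ there are a uniform product space and a set $A$ such that $d_T(\cdot,A)\le1$ everywhere, while $d_+(\cdot,A)\ge\sqrt2\,n^{1/4}-\kappa$ with probability at least $1-1/j!$.*

**Proof.** Constant weights give $d(\mathbf x,A)\le\sqrt n\,d_T(\mathbf x,A)$. The first claim follows from (8) and $h(i)\le2\sqrt i$.

For the second let $p\ge n$ be prime and $\Omega=\mathbb F_p^n$. Let $A$ be the Reed-Solomon code consisting of the values, at $n$ distinct points, of the polynomials of degree less than $n-2j$. By interpolation, any $\mathbf x$ can be moved into $A$ by altering only a prescribed set of $2j$ coordinates. The $2j$ smallest entries of a unit vector $\alpha\in\mathbb R^n_+$ have sum at most $2j/\sqrt n=1$. Hence $d_T\le1$.

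Let $Z=h(\min\{d(\cdot,A),j\})$. If $d(\mathbf x,A)$ is zero or exceeds $j$, no single change lowers $Z$. Suppose that $d(\mathbf x,A)=i\in\{1,\dots,j\}$. Distinct members of $A$ are at distance at least $2j+1$, so only one of them lies within distance $i$ of $\mathbf x$. Only the $i$ coordinates in which $\mathbf x$ differs from this member can lower $Z$, each by $1/\sqrt i$. So $\Delta_+\le1$ and $d_+\ge Z$.

Finally $\Pr\{d(\cdot,A)\le j\}\le p^{-2j}\binom njp^j\le1/j!$, and $h(j)\ge\sqrt2\,n^{1/4}-\kappa$ by (9). ■

There is a corresponding statement for functions. The "packaged" Theorem 8 of [9] assumes, after scaling, that for every $\mathbf x$ there is $\alpha\in\mathbb R^n_+$ with $\|\alpha\|\le1$ and

$$Z(\mathbf x)\le Z(\mathbf y)+d_\alpha(\mathbf x,\mathbf y)\quad\text{for all }\mathbf y. \tag{11}$$

Under (11), Talagrand's inequality bounds the left side of (2) by $e^{-t^2/4}$. The condition $\Delta_+\le1$ is exactly (11) restricted to $d(\mathbf x,\mathbf y)=1$, and [9] points out that this is easier to verify. By Theorem 1, the price of this simplification is the change of base from $e$ to $2$.

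### 3.3 Comparison with Single Tails

**Corollary 10** *Suppose that $\Delta_+\le1$ and let $\Lambda(\lambda)=\ln E[e^{\lambda Z}]$. Then for $\lambda>0$ and $0<r\le1$*

$$\Lambda(\lambda)+r\Lambda(-\lambda/r)\le\frac{\lambda^2}{\ln(1+r)}. \tag{12}$$

*In particular, if $Z'$ is an independent copy of $Z$ and $t>0$, then*

$$\Pr\{Z-Z'\ge t\}\le2^{-t^2/4}\qquad\text{and}\qquad\Pr\{E[Z]-Z\ge t\}\le e^{-t^2/4}.$$

**Proof.** We can assume that $Z$ is not almost surely constant. Put $u=\Lambda'(\lambda)$ and $w=\Lambda'(-\lambda/r)$, so that $w<E[Z]<u$. Let $\bar Z$ be the average of $M$ independent copies of $Z$. By Cramér's theorem, as $M\to\infty$,

$$\frac1M\ln\Pr\{\bar Z\ge u\}\to\Lambda(\lambda)-\lambda u,\qquad\frac1M\ln\Pr\{\bar Z\le w\}\to\Lambda(-\lambda/r)+\frac{\lambda w}r .$$

The function $\sqrt M\,\bar Z$ on $\Omega^M$ has $\Delta_+\le1$. So (3) bounds the left side of (12) by $\lambda(u-w)-\frac14(u-w)^2\ln(1+r)$, which is at most the right side.

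The first tail bound follows from the case $r=1$ and Markov's inequality. For the second put $\lambda=r\beta$, divide by $r$ and let $r\to0$. This gives $\beta E[Z]+\Lambda(-\beta)\le\beta^2$, and we apply Markov's inequality again. ■

The constant in this lower tail bound is optimal. Indeed, in the Poisson limit of Section 3.1 we have $\Pr\{Z=0\}=e^{-m}$, and $E[Z]\sim2\sqrt m$ as $m\to\infty$.

The constant in Maurer's upper tail bound $e^{-t^2/2}$ is also optimal. For an integer $m$ take $Y=\min\{N,m\}/\sqrt m$, with bits of mean $(m-\ell\sqrt m)/n$. Then $\Delta_{+,Y}\le1$, and $Y-E[Y]$ tends in law to a standard normal variable as $n$, $m$ and $\ell$ tend to infinity in this order.

The minimum of $t_1^2/4+t_2^2/2$ subject to $t_1+t_2=t$ is $t^2/6$. Multiplying the two optimal bounds thus gives only $C=6$. Theorem 1 shows that one function cannot be extremal for both tails at the relevant deviations.

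The same $Y$ shows that the factors in (5) do not separately obey the Poisson bounds. Let $V=(Y-E[Y]+\rho)_+^2/4$, so that $\Delta_{+,V}\le V$ by (16) below, and let $a=\ln(1+r)$ with $0<r<1$. In the normal limit, as $\rho\to\infty$,

$$E[V]\sim\frac{\rho^2}4,\qquad\ln E\left[(1+r)^V\right]\sim\frac{2a}{2-a}\cdot\frac{\rho^2}4,$$

and $2a/(2-a)>e^a-1=r$.

## Appendix

We prove Lemma 5, then Theorem 3, and then the upper bounds in Theorems 1 and 2.

**Proof of Lemma 5.** Write $P=2+a$. Since $0<a<\ln2$, we have $2<P<3$.

*Step 1: a lower bound for $c$.* We claim that

$$c\ge\frac1{2-a}=\frac1{4-P}. \tag{13}$$

Let $R=1/a-1/b$. Then

$$R=\frac1r\int_0^1\left((1+r)^\tau-(1-r)^\tau\right)d\tau=2\sum_{j\ge0}r^{2j}\int_0^1\binom{\tau}{2j+1}d\tau=1+\frac{r^2}{12}+\cdots,$$

and all coefficients of this series are nonnegative. Since $r\ge a+a^2/2$ and $dr/da=1+r$, it follows that

$$R\ge1+\frac{a^2(1+a)}{12},\qquad\frac{dR}{da}\ge\frac{a(1+a)}6 .$$

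On the other hand $dR/da=e^{a+b}/b^2-1/a^2$. Substituting this in the definition of $c$ gives

$$c+\frac1{2+a}=\frac{2a}{2+a}\frac{dR}{da}+R\ \ge\ 1+\frac{a^2(1+a)(6+a)}{12(2+a)}\ \ge\ 1+\frac{a^2}{4-a^2}.$$

The last step uses $(1+a)(2-a)\ge2$. The right side equals $1/(2+a)+1/(2-a)$, which proves (13).

*Step 2: reduction to one variable.* Let

$$f(u,v)=\Phi(u+v)-e^{u+v}u^2/P-cv^2,\qquad\ell(\theta)=\ln\frac{2e^\theta}{1+e^\theta}.$$

Then $\ell'(\theta)=1/(1+e^\theta)$ and $\Phi'(\theta)=e^\theta\ell(\theta)$, so

$$\partial_uf=e^{u+v}\left(\ell(u+v)-u(2+u)/P\right).$$

Fix $v\ge0$. The bracket is nonnegative at $u=0$, and it decreases strictly to $-\infty$ because $\ell'\le1/2<2/P$. Thus $f(\cdot,v)$ has its maximum over $u\ge0$ where the bracket vanishes. With $\theta=u+v$ this means $u=U(\theta)$, where

$$U(\theta)=\sqrt{1+P\ell(\theta)}-1 .$$

The function $U$ is increasing and concave, with $U(0)=0$ and $U'\le P\ell'/2<1$. At $\theta_*=a+b$ we have $\ell(\theta_*)=a$, and hence $U(\theta_*)=a$. So $\theta-U(\theta)$ increases from $0$ to $b$ on $[0,\theta_*]$, and it suffices to show that

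$$g(\theta)=f\left(U(\theta),\theta-U(\theta)\right)\le0\quad\text{on }[0,\theta_*].$$

Clearly $g(0)=0$. From $(1+e^{\theta_*})/2=e^b$ we get $\Phi(\theta_*)=ae^{\theta_*}-b$, so the definition of $c$ gives $g(\theta_*)=0$.

Since $\partial_uf$ vanishes along the curve, and $\ell-U^2/P=2U/P$,

$$g'(\theta)=2\theta\left(1-U'(\theta)\right)\psi(\theta),\qquad\text{where}\quad\psi=\left(\frac{e^\theta}P+c\right)y-c,\quad y=\frac{U(\theta)}\theta .$$

Here $y(0)=P/4$ by continuity, so (13) gives $\psi(0)=(1-c(4-P))/4\le0$.

We show in Step 3 that $\psi$ is convex on $[0,\infty)$. The set where $\psi\le0$ is then an interval containing zero, so $g$ is first nonincreasing and then nondecreasing. As $g$ vanishes at both ends of $[0,\theta_*]$, the lemma follows.

*Step 3: convexity.* It suffices to show that $y$ and $e^\theta y$ are convex. Write $y=pq$ with

$$p(\theta)=\frac{\ell(\theta)}\theta=\int_0^1\frac{d\tau}{1+e^{\tau\theta}},\qquad q=\frac U\ell=\frac P{2+U}.$$

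On $[0,\infty)$ the function $p$ is positive, decreasing and convex. The function $q$ is decreasing and log-convex, because $U$ is increasing and concave. Put $\gamma=-p'/p\ge0$ and $\delta=-q'/q\ge0$. Then $q''/q\ge\delta^2$, so

$$\frac{y''}y\ge2\gamma\delta+\delta^2\ge0,\qquad\frac{(e^\theta y)''}{e^\theta y}=1-2(\gamma+\delta)+\frac{y''}y\ge(1-\delta)(1-\delta-2\gamma). \tag{14}$$

Now $\delta=U'/(2+U)\le P\ell'/4\le\ell'$. By (14) it remains to prove that

$$2\gamma\le1-\ell'. \tag{15}$$

Let $z=\tanh(\theta/2)$, so that $\ell=\ln(1+z)$ and $\ell'=(1-z)/2$. By convexity of $\operatorname{artanh}$ on $[0,1)$,

$$2(\ell-\theta\ell')=(1+z)\ln(1+z)+(1-z)\ln(1-z)=\int_0^z2\operatorname{artanh}\tau\,d\tau\le\frac{z\theta}2 .$$

Together with $\ln(1+z)\ge z/(1+z)$ this gives

$$2\gamma=\frac{2(\ell-\theta\ell')}{\theta\ell}\le\frac z{2\ln(1+z)}\le\frac{1+z}2=1-\ell',$$

which is (15). ■

**Lemma 11** *Let $\Omega$ be finite, $\Delta_{+,W}\le W$ and $D_kW\le1$ for all $k$. Then for $0<r<1$*

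$$E\left[(1-r)^W\right]\ge\Pr\{W=0\}^r .$$

**Proof.** We integrate (6) as in [2]. Let $G(r)=\ln E[(1-r)^W]$, $b=-\ln(1-r)$ and $w=E[We^{-bW}]/E[e^{-bW}]$. By (6), $-bw-G(r)\le(e^b-b-1)w$. That is,

$$-G(r)\le\frac r{1-r}\,w=-rG'(r).$$

So $G(r)/r$ is nonincreasing. Its limit as $r\to1$ is $\ln\Pr\{W=0\}$, because $W\ge0$. ■

**Lemma 12** *Let $\Omega$ be finite and $\Delta_{+,V}\le V$. Define*

$$W(\mathbf x)=\max_{\mathbf y\in\Omega}\left(V(\mathbf y)-d(\mathbf x,\mathbf y)\right).$$

*Then $W\ge V$, $D_kW\le1$ for all $k$, and $\Delta_{+,W}\le W$. Moreover $W$ and $V$ have the same zeros.*

**Proof.** The first two properties are immediate. Fix $\mathbf x$ and a maximiser $\mathbf y$, and let $I=\{k:x_k\ne y_k\}$.

Let $k\in I$. Changing $x_k$ cannot increase the distance to $\mathbf y$, so $D_kW(\mathbf x)=0$. Comparing $\mathbf y$ with the competitor $\mathbf y_{x_k,k}$ shows that $D_kV(\mathbf y)\ge1$.

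Let $k\notin I$. For every $z\in\Omega_k$ we have $W(\mathbf x_{z,k})\ge V(\mathbf y_{z,k})-|I|$, so $D_kW(\mathbf x)\le D_kV(\mathbf y)$. Combining the two cases,

$$\Delta_{+,W}(\mathbf x)\le\sum_{k\notin I}D_kV(\mathbf y)^2\le\Delta_{+,V}(\mathbf y)-|I|\le V(\mathbf y)-|I|=W(\mathbf x).$$

Since $W\ge V\ge0$, every zero of $W$ is a zero of $V$. Conversely let $V(\mathbf x)=0$. We show that $V(\mathbf y)\le d(\mathbf x,\mathbf y)$ for all $\mathbf y$, by induction on $j=d(\mathbf x,\mathbf y)$.

Let $j\ge1$ and $v=V(\mathbf y)$. One of the $j$ differing coordinates has $D_kV(\mathbf y)\le\sqrt{v/j}$, so the induction hypothesis gives $v-\sqrt{v/j}\le j-1$. If $v>j$, then $v-\sqrt{v/j}>v-v/j\ge j-1$, a contradiction. Hence $W(\mathbf x)=0$. ■

**Reduction to finite spaces.** It suffices to prove (4) and the upper bound in Theorem 2 for finite $\Omega$. To see this, draw $M$ independent points from each $\mu_k$, and regard $Z$ as a function on the resulting grid $\{1,\dots,M\}^n$ with the uniform measure. Restriction does not increase any $D_kZ$, so the hypotheses are preserved.

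For bounded measurable $f$ on $\Omega$, the grid average of $f$ has mean $E[f]$. Its variance is at most $n\|f\|_\infty^2/M$, because the values at two grid points are independent unless the points agree in some coordinate. The grid average therefore converges to $E[f]$ in probability, and the inequalities pass to the limit.

**Proof of Theorem 3.** We first prove (5). Let $\mathbf X$ and $\mathbf Y$ be independent with law $\mu$. For $\sigma\in\{-1,1\}^n$ let $\mathbf X^\sigma$ have $k$-th coordinate $X_k$ if $\sigma_k=1$, and $Y_k$ otherwise. For every $\sigma$ the pair $(\mathbf X^\sigma,\mathbf X^{-\sigma})$ has the law of $(\mathbf X,\mathbf Y)$. The left side of (5) therefore equals

$$E\left[2^{-n}\sum_\sigma(1+r)^{Z(\mathbf X^\sigma)}(1-r)^{Z(\mathbf X^{-\sigma})}\right].$$

For fixed $\mathbf X$ and $\mathbf Y$, the function $W(\sigma)=Z(\mathbf X^\sigma)$ satisfies $D_kW(\sigma)\le D_kZ(\mathbf X^\sigma)$. Proposition 6 applies and bounds the inner average by one.

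To prove (4), let $\Omega$ be finite and let $W$ be obtained from $V=Z$ by Lemma 12. For $r<1$, Lemma 11 and (5) give

$$\Pr\{Z=0\}^rE\left[(1+r)^Z\right]\le E\left[(1-r)^W\right]E\left[(1+r)^W\right]\le1 .$$

The case $r=1$ follows by continuity. ■

**Proof of Theorem 1.** Let $V=(Z-s)_+^2/4$. The function $z\mapsto(z-s)_+^2/4$ is convex and nondecreasing, so $D_kV\le\frac12(Z-s)_+D_kZ$. Hence

$$\Delta_{+,V}\le V\Delta_{+,Z}\le V. \tag{16}$$

Now $\{V=0\}=\{Z\le s\}$, and $V\ge t^2/4$ on $\{Z\ge s+t\}$. So (3) follows from (4) and Markov's inequality. Optimality was shown in Section 3.1. ■

**Proof of Theorem 2.** The lower bound was shown in Section 3.1. For the upper bound let $\Omega$ be finite and $V=(Z-s+\kappa)_+^2/4$. As in (16) we have $\Delta_{+,V}\le V$. Let $W$ be given by Lemma 12.

If $Z(\mathbf x)\le s$, then (8) and (9) give $V(\mathbf y)\le d(\mathbf x,\mathbf y)+1$ for all $\mathbf y$, so $W(\mathbf x)\le1$. If $Z(\mathbf x)\ge s+t$, then $W(\mathbf x)\ge V(\mathbf x)\ge K$. Applying (5) to $W$ we obtain, for $0\le r<1$,

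$$\Pr\{Z\le s\}\Pr\{Z\ge s+t\}\le(1-r)^{-1}(1+r)^{-K}.$$

Since $t\ge1$ we have $K>1$, and we may choose $r=(K-1)/(K+1)$. The right side becomes

$$\frac{K+1}2\left(1+\frac1K\right)^K2^{-K}\le3K\,2^{-K}.\qquad■$$
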